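# Domain Consistent Decompositions of All Different, Global Cardinality and Permutation on Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minor-closed classes of value graphs on which the standard counting constraints have polynomial size decompositions that enforce domain consistency. For All-Different and GCC, these are exactly the classes that exclude a planar graph. For Same and for GCC with exact counts, they are the classes that exclude an apex graph. For Permutation, it is enough to exclude any graph at all. In the first two cases, the decompositions need only ternary sums and channelling. On every other minor-closed class, decompositions into clauses or bounded arity constraints over explicit domains need size $2^{n^\varepsilon}$ for some $\varepsilon>0$.

## 1 Introduction

A decomposition replaces a global constraint by small constraints that a solver already knows how to propagate. Bessiere, Katsirelos, Narodytska, Quimper and Walsh [2009a] showed that simple sums achieve bound and range consistency on All-Different and GCC. They asked which propagators are beyond such a simulation. A companion paper showed that domain consistency on All-Different is one of them [Bessiere et al., 2009b]. That lower bound, however, lets every variable start with every value. A decomposition is posted for known initial domains and may exploit their structure.

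In this paper, we find out which structure is sufficient, among all properties of the value graph that are closed under minors.

| Constraint | Domain consistency has polynomial size decompositions iff the class excludes |
|---|---|
| All-Different, GCC | some planar graph |
| Same, GCC with exact counts | some apex graph |
| Permutation | some graph |

This classification has several consequences. First, sums can achieve domain consistency, and not just bound consistency. Equations like the $N_{1u}=N_{1k}+N_{(k+1)u}$ of Bessiere et al. simulate flow-based propagation on every network that excludes a fixed apex minor. Second, All-Different and Permutation are exponentially far apart, although one matching algorithm propagates both. On planar value graphs, Permutation needs $O(n^3)$ sums, whilst All-Different can need size $2^{n^\varepsilon}$. Third, we obtain results about monotone circuits. Perfect matching in the subgraphs of a bipartite graph that excludes a fixed minor has polynomial monotone circuits. Matching just one side of a planar bipartite graph does not.

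Our results concern the existence of small decompositions. The degree of the polynomial depends on the class, and we do not analyse construction time. The lower bounds do not cover clause learning or exponentially large integer domains.

## 2 Formal Background

We have $n$ variables $X_i$ with values in $1,\dots,d$. A GCC constraint requires each value $v$ to occur between $l_v$ and $u_v\le n$ times. It is *exact* if $l_v=u_v$ for all $v$. All-Different is the case $l_v=0$, $u_v=1$, and Permutation is All-Different with $n=d$. Same requires two lists of variables to take the same multiset of values.

A constraint is *domain consistent* (DC) if every value in every domain belongs to a solution within the domains. It is *bound consistent* (BC) if every bound belongs to a solution within the bounds.

The *value graph* joins each variable to the values in its initial domain. A *minor* of a graph is obtained by deletions and edge contractions. A graph is *apex* if deleting at most one vertex makes it planar.

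A *decomposition* is a set of clauses or bounded arity constraints, possibly with new variables, whose solutions project onto those of the global constraint. Its *size* counts domain values, literals and table entries. A ternary sum over domains of polynomial size therefore has polynomial size. A decomposition *enforces DC* if, for all subdomains of the original variables, enforcing DC on its constraints removes every unsupported value.

The *checker* of a constraint has one input bit for each edge of the value graph, saying whether that value is still available. It returns 1 iff a solution remains. We use the following result of Bessiere et al. [2009b]: a decomposition that enforces DC can be converted into a monotone circuit for the checker, and conversely, with polynomial growth in size. Monotone circuits have binary AND and OR gates.

## 3 All-Different constraint

We begin with the lower bound. We hide a counting argument along randomly chosen wires in the plane, and show that each gate of a small circuit sees little of it. For a large integer $w$, let
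$$k=4000w^2,\quad q=w^2,\quad \kappa_0=2\cdot3^{16},\quad \kappa=5^{16}\kappa_0^5,$$
$$m=q(8k^2\kappa^5)^{12},\quad M=512mk^2.$$

**Wires.** Call the vertices of the $k\times k$ grid *blocks* and its edges *links*. Draw block $(i,j)$ as a segment of length 5 centred at $(2i+j,2j-i)$, horizontal if $i+j$ is even and vertical otherwise. Linked blocks then cross, and all other pairs are disjoint. Replace each segment by $m$ close parallel directed copies, called *wires*.

This gives a plane digraph $\Gamma$. Its vertices are the crossings, the ends of the wires, and one point between each two consecutive crossings on a wire. The four edges at a crossing form a *cell*, and the cells partition the edges. A *labelling* $f$ gives each edge a number in $\{0,\dots,M-1\}$.

**The constraint.** For each vertex $p$ of $\Gamma$, let $D=M\deg(p)$ and create values $(i,j)$ for $1\le i\le D$, $0\le j\le D$. The values $(i,0)$ are *exits*. The values $(1,j)$ with $j\ge1$ are *ports*. Each $(i,j)$ with $j\geq1$ has a *resident* variable, whose domain is $(i,j)$, $(i,j-1)$ and, if it exists, $(i+1,j)$.

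For each edge of $\Gamma$, create $M$ *edge variables*. Each chooses between a port at the tail and a port at the head. We allocate distinct ports to them, in the cyclic order around each vertex. We post All-Different on all these variables. Each gadget is part of a hexagonal lattice with its ports on the outer face, so the value graph is planar with maximum degree 3. Its size is polynomial in $w$.

By counting, edge variables cannot take more ports of a gadget than it has available exits. Conversely, if they take ports $j_1<\dots<j_L$, then exits $1,\dots,L$ suffice. For each $r$, we move the residents one step along the path that goes down column $j_r$ to row $r$ and then along that row to its exit. These paths are disjoint.

Every labelling $f$ thus gives a solution $\mathrm{sol}(f)$. The first $f_e$ variables of edge $e$ choose the tail, the others choose the head, and residents move as above. At $p$ it uses exactly the first $\ell_f(p)$ exits, where the *load* is
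$$\ell_f(p)=\sum_{e\text{ out of }p}f_e+\sum_{e\text{ into }p}(M-f_e).$$

**Domains with no solution.** A *view* $\rho$ chooses one wire in each block and labels all cells on the chosen wires. A labelling *agrees* with $\rho$ if it has these labels. For a set $I$ of blocks, $\rho_I$ consists of their chosen wires and the labels of the cells on them. We write $\mathcal U$ for the uniform distribution on views.

Let $S$ be the set of vertices on chosen wires, and $p_u$ the last vertex of the chosen wire of block $u$. Fix a block $u_0$. We define domains $\mathrm{dom}(\rho)$ by two restrictions:

- On each edge with exactly one end in $S$, fix the edge variables as its label prescribes.
- At each $p\in S$, keep only the first $\ell_\rho(p)$ exits, and one fewer at $p_{u_0}$.

The edge variables must take $\sum_{p\in S}\ell_\rho(p)$ ports in $S$. So these domains contain no solution.

**Shifts.** Let $z$ give integers $z_{uv}=-z_{vu}$ to the links, and put $z(u)=\sum_vz_{uv}$. The view $T_z\rho$ is obtained by adding $z_{uv}$, modulo $M$, to all edges of the chosen wire of $u$ after its crossing with the chosen wire of $v$. We do this for every linked pair $(u,v)$. Each $T_z$ permutes the views, and $T_zT_{z'}=T_{z+z'}$.

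Let $I^+$ be $I$ together with its neighbours, and $E_I$ the set of links that meet $I^+$. Then $|I^+|\le5|I|$ and $|E_I|\le16|I|$. Let $Z$ be the set of all $z$ with entries in $\{-1,0,1\}$. Call a view *interior* if all its labels lie in $[4,M-5]$. Shifts have two properties.

**(S1)** $(T_z\rho)_I$ depends only on $\rho_{I^+}$ and on $z$ restricted to $E_I$. It equals $\rho_I$ if $z$ vanishes on $E_I$.

**(S2)** Suppose $\rho$ is interior, $z\in Z$ and $f$ agrees with $T_z\rho$. Then $f$ has the labels of $\rho$ on edges with exactly one end in $S$. It has the loads of $\rho$ on $S$, except that the load at $p_u$ is lower by $z(u)$.

For (S2), note that no label wraps around, and that $z_{uv}$ and $z_{vu}$ cancel where two chosen wires cross.

We first show that a well spread family of views cannot avoid a large set of labellings. Let $\tau$ be a possible value of $\sigma_K$, for a view $\sigma$ and a set $K$ of blocks. Let $\mu_\tau$ be uniform on the labellings that agree with $\tau$. A distribution $\nu$ on views with $\sigma_K=\tau$ is *$c$-spread over $\tau$* if, for all $I$ and $\tau'$,
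$$\nu(\sigma_I=\tau')\le c^{|I|}\,\mathcal U(\sigma_I=\tau'\mid\sigma_K=\tau).$$

**Lemma 1.** *If $\nu$ is $\kappa$-spread over $\tau$ and $\mu_\tau(Y)\ge2^{-q}$, then some labelling in $Y$ agrees with some view in the support of $\nu$.*

**Proof:** Let $g=1_Y/\mu_\tau(Y)$, and let $h(\sigma)$ be the mean of $g$ over the labellings that agree with $\sigma$. We show that $\mathbb E_\nu h>0$.

Given the chosen wires, split the cells of the view that $\tau$ does not fix into *groups*, one for each block outside $K$. A horizontal block gets all such cells on its wire. A vertical block gets the remaining ones on its wire. Under $\mu_\tau$ the groups are independent. For $I$ disjoint from $K$, define the Efron–Stein projection
$$P_Ig=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb E[g\mid\text{groups of }I'].$$
The operator $P_I$ is self-adjoint and increases the maximum norm by a factor of at most $2^{|I|}$. Its output depends only on the groups of $I$ and has mean zero in each of them. We have $h=1+\sum_{I\ne\emptyset}P_Ig$. As a function of the view, $P_Ig$ depends only on $\sigma_{I^+}$. We claim that, under $\mathcal U(\cdot\mid\sigma_K=\tau)$,
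$$\mathbb E|P_Ig|\le2^{|I|+1}(q/m)^{|I|/12}.\tag{1}$$

Consider the vertical blocks of $I$, and the horizontal blocks of $I$ with no neighbour in $I$. Let $J$ be the larger of these two sets. As degrees are at most 4, $|J|\ge|I|/6$. Fix the wires outside $J$. In both cases, this fixes the groups of $I\setminus J$, and the group of $u\in J$ depends only on its own wire. The $m|J|$ possible groups for $J$ are disjoint from each other and from the groups of $I\setminus J$.

For each choice $y\in[m]^J$ of the remaining wires, let $P^y$ be the resulting projection and let $\phi_y=P^y\,\mathrm{sign}(P^yg)$. Then $\mathbb E|P^yg|=\mathbb E[g\phi_y]$ and $|\phi_y|\le2^{|I|}$.

Martingale differences satisfy $\|\sum_i\Delta_i\|_q^2\le(q-1)\sum_i\|\Delta_i\|_q^2$ for $q>2$ [Rio, 2009]. Split $\sum_y\phi_y$ according to the wire of one block $u\in J$. Given all cells outside the possible groups of $u$, the $m$ summands are independent with mean zero, so the inequality applies. Repeating this inside each summand, for every block of $J$, gives
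$$\Big\|m^{-|J|}\sum_y\phi_y\Big\|_q\le2^{|I|}(q/m)^{|J|/2}.$$
Since $\|g\|_{q/(q-1)}=\mu_\tau(Y)^{-1/q}\le2$, Hölder's inequality proves (1).

Passing to $\nu$ costs a factor of at most $\kappa^{5|I|}$. By the choice of $m$, $\mathbb E_\nu|P_Ig|\le(2k^2)^{-|I|}$. The sum of these bounds over nonempty $I$ is at most $e^{1/2}-1<1$. □

Now suppose the checker has a monotone circuit with at most $2^{w-2}$ gates, inputs included. For a gate $\gamma$, let $Y_\gamma$ be the set of labellings $f$ such that $\gamma$ is 1 on the singleton domains $\mathrm{sol}(f)$.

We discard some labellings. Start with the set $Y^*$ of all of them. Whenever $0<\mu_\tau(Y_\gamma\cap Y^*)<2^{-q}$ for some $\tau$ on at most $w$ blocks, delete the members of $Y_\gamma$ that agree with $\tau$. Each pair $(\gamma,\tau)$ is used at most once. For a fixed gate and fixed wires, the possible $\tau$ partition the labellings, so together they delete a fraction of at most $2^{-q}$. The total loss is at most $2^w(k^2m+1)^w2^{-q}\le1/2$ for large $w$.

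For a view $\rho$, define $\psi_\gamma:Z\to\{0,1\}$ by $\psi_\gamma(z)=1$ iff some labelling in $Y_\gamma\cap Y^*$ agrees with $T_z\rho$.

**Lemma 2.** *There is an interior view $\rho$ for which every $\psi_\gamma$ has a decision tree that queries at most $256w^2$ links on each branch, and $\psi_\gamma\equiv1$ at the output gate.*

**Proof:** A *certificate* for $z$ is a set of links on which the entries of $z$ determine the value of $\psi_\gamma$. Fix $\gamma$. Let $A$ be the set of views $\rho$ for which some $z=z(\rho)$ has no certificate of size at most $16w$. We show that $\mathcal U(A)<2^{-w}$.

Suppose not. Draw $\rho$ uniformly from $A$ and put $\sigma=T_{z(\rho)}\rho$. By (S1) and a union bound over the entries of $z$ on $E_I$,
$$\Pr(\sigma_I=\tau)\le\mathcal U(A)^{-1}\,3^{16|I|}\,\mathcal U(\sigma_I=\tau).\tag{2}$$
Take a maximal $K$ for which some $\tau$ has $\Pr(\sigma_K=\tau)\ge\kappa_0^{|K|}\mathcal U(\sigma_K=\tau)$. The empty set qualifies, so $K$ exists. By (2), $|K|\le w$. Condition on $\sigma_K=\tau$. By maximality, $\sigma$ is now $\kappa_0$-spread over $\tau$.

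The set $E_K$ is too small to be a certificate for $z(\rho)$. So there are $z^0,z^1\in Z$ that agree with $z(\rho)$ on $E_K$ and have $\psi_\gamma(z^0)=0$ and $\psi_\gamma(z^1)=1$. From $z^1$ we get $\mu_\tau(Y_\gamma\cap Y^*)>0$. This measure is therefore at least $2^{-q}$.

Next, $T_{z^0}\rho=T_\zeta\sigma$, where $\zeta$ has entries in $[-2,2]$ and vanishes on $E_K$. Every fixed such $T_\zeta$ permutes the views that extend $\tau$. There are at most $5^{16|I|}$ choices for $\zeta$ on $E_I$, and $(T_\zeta\sigma)_I$ then depends only on $\sigma_{I^+}$. Hence $T_{z^0}\rho$ is $\kappa$-spread over $\tau$. But it never agrees with a member of $Y_\gamma\cap Y^*$, which contradicts Lemma 1.

So, with probability at least $3/4$, every $z$ has a certificate of size at most $16w$ at every gate. The usual argument then gives decision trees of depth $(16w)^2$. Repeatedly query a 1-certificate consistent with the answers so far. It shares an unqueried link with every consistent 0-certificate, so $16w$ rounds suffice.

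At the output gate, $Y_\gamma\cap Y^*=Y^*$. Suppose at least a quarter of the views had some $z(\rho)$ with $\psi_\gamma(z(\rho))=0$. By (2), applied to these views, $T_{z(\rho)}\rho$ would be $\kappa$-spread with $K=\emptyset$. This again contradicts Lemma 1.

Finally, a view labels at most $16mk^2$ edges, so it is interior with probability at least $3/4$. Some view therefore has all three properties. □

We also need a way to answer queries without revealing the missing exit. A *position* assigns $-1$, $0$ or $1$ to some links. For a set $B$ of blocks, let $c(B)$ be the maximum of $\sum_{u\in B}z(u)$ over its completions $z\in Z$. Let
$$b(B)=[u_0\in B]-[B\text{ contains a whole row}].$$
The position is *legal* if $c(B)\ge b(B)$ for all $B$. The empty position is legal, and forgetting a link preserves legality. If a legal position assigns all links at $u$, then $z(u)\ge[u=u_0]$.

**Lemma 3.** *A legal position on $r$ links, with $4(r+1)<k$, can be extended legally to any further link $xy$.*

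**Proof:** Let $c_0$ be the function $c$ obtained by setting $z_{xy}=0$. It is the sum of a modular function and a cut function, so it is submodular. We need
$$b(B)-c_0(B)\le z_{xy}\le c_0(C)-b(C)$$
whenever $B$ contains $x$ but not $y$, and $C$ contains $y$ but not $x$. By legality, each lower bound is at most 1 and each upper bound is at least $-1$. A set with more than $2(r+1)$ boundary links imposes no restriction.

For any other $B$ and $C$, some row and some column contain no boundary link of either. Each of $B$, $C$, $B\cap C$ and $B\cup C$ contains a whole row iff it contains the block where this row and column meet. Also, neither $B\cap C$ nor $B\cup C$ separates $x$ from $y$. Hence
$$c_0(B)+c_0(C)\ge c(B\cap C)+c(B\cup C)\ge b(B\cap C)+b(B\cup C)=b(B)+b(C).$$
So no lower bound exceeds an upper bound. □

**Theorem 1.** *There is an $\varepsilon>0$ and an infinite family of All-Different constraints, with planar value graphs of maximum degree 3, for which monotone circuits for the checker and decompositions that enforce DC need size $2^{n^\varepsilon}$.*

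**Proof:** Suppose there is a circuit with at most $2^{w-2}$ gates. Take $\rho$ from Lemma 2 and let $r=256w^2$. We walk from the output to an input. We maintain a gate $\gamma$ that is 0 on $\mathrm{dom}(\rho)$, and a legal position on at most $r$ links that forces $\psi_\gamma=1$. We start with the output gate and the empty position.

At an AND gate, move to a predecessor that is 0. Its function $\psi$ is at least $\psi_\gamma$.

At an OR gate, both predecessors are 0, and $\psi_\gamma$ is the disjunction of their functions. Run both decision trees, answering new queries by Lemma 3. This needs at most $3r<k/4$ links in all. One of the trees accepts. Move to that predecessor, and keep only the links queried by its tree.

We end at a value that was removed in $\mathrm{dom}(\rho)$. If it is an exit at some $p_u$, extend the position legally to all links at $u$. Complete the position to any $z\in Z$. By (S2), $\mathrm{sol}(f)$ does not use this value for any $f$ that agrees with $T_z\rho$. So $\psi_\gamma(z)=0$, a contradiction.

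The number of variables is polynomial in $w$, which gives the bound for circuits. The bound for decompositions follows by the conversion in Section 2. □

## 4 GCC constraint

A GCC constraint is a network flow problem [Régin, 1996]. Each variable supplies one unit, and the edge from $X_i$ to $v$ carries a 0/1 flow with
$$F_{iv}=1\iff X_i=v.\tag{3}$$
In an exact GCC, value $v$ consumes $l_v$ units and the network is the value graph. In general, we add a sink and an edge from each $v$ to it with bounds $[l_v,u_v]$. As the $F_{iv}$ are Boolean, BC on the flow gives DC on the $X_i$.

We therefore decompose the flow constraint of an arbitrary loopless network $G=(V,E)$ with integer supplies and bounds. Fix one integer solution $f^0$. If there is none, the decomposition is trivial. Every solution differs from $f^0$ by a circulation.

A *form* is a linear function on circulations. Expressions that agree on all circulations are the same form. Let $x_e$ be the flow on $e$. For $S\subseteq V$, the *term* of $e$ is $x_e$ if $e$ leaves $S$, $-x_e$ if it enters $S$, and 0 otherwise. The terms add up to zero. By Hoffman's theorem [1960], an integer circulation exists within given integer bounds iff, for every $S$, the largest values of the terms have a nonnegative sum.

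Let $\Lambda$ be a set of forms that contains 0 and is closed under negation. A list of forms is *$\Lambda$-summable* if it is empty, or can be placed at the leaves of a rooted binary tree so that the sum at every node is in $\Lambda$. Zeros can be inserted or deleted freely. A summable list with sum zero also stays summable when any one member is deleted. To see this, *re-root* the tree at that leaf, which only negates some of the sums.

We call $\Lambda$ *complete* if the list of terms is $\Lambda$-summable for every $S$. We only ever keep forms that are signed sums of distinct $x_e$. For each $\lambda\in\Lambda$ we introduce an integer variable $N_\lambda$, whose domain is the range of such a sum. We post:
$$N_0=0,\qquad N_{x_e}=F_e-f^0_e,\tag{4}$$
$$N_\lambda=N_\mu+N_\nu\qquad\text{for all }\lambda=\mu+\nu\text{ in }\Lambda.\tag{5}$$

**Example 1.** On a plane network, every circulation has the form $x_e=\varphi_p-\varphi_{p'}$, where $p$ and $p'$ are the faces to the left and right of $e$ [Miller and Naor, 1995]. The nonzero terms of any $S$ split into closed walks in the dual graph. Adding each walk in order shows that the differences $\varphi_p-\varphi_{p'}$ are complete. The only sums we need are
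$$N_{pr}=N_{pq}+N_{qr}$$
for faces $p,q,r$, where $N_{pp}=0$. For a planar Permutation constraint, these are $O(n^3)$ constraints.

Take $X_1,X_2\in\{1,3\}$, $X_3\in\{1,2,3,4\}$ and $X_4\in\{2,4\}$, with $f^0$ given by the solution $(1,3,2,4)$. Reasoning about Hall intervals prunes nothing. The edges from $X_3$ to 1 and 3 form a cut, so they border the same two faces $p$ and $q$. Thus $F_{31}=N_{pq}$, $F_{33}=N_{qp}$ and $N_{pq}+N_{qp}=0$. Both flows are set to 0, which gives DC.

**Theorem 2.** *If $\Lambda$ is complete, enforcing BC on (4) and (5) enforces BC on the flow constraint.*

**Proof:** Every solution $f$ extends to the new variables by $N_\lambda=\lambda(f-f^0)$, so all pruning is sound. Suppose propagation ends without failure. Since $N_0=N_\lambda+N_{-\lambda}$, these two variables have opposite ranges.

Take an edge $e$ and a set $S$, and let $t$ be the term of $e$. By re-rooting, the other terms are summable, with sum $-t$. By induction up the tree, the sum of their largest values is at least $\max(N_{-t})=-\min(N_t)$. Hoffman's condition for $S$ therefore holds even after fixing $F_e$ to either of its bounds. As $S$ was arbitrary, both bounds have support. □

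When is there a small complete set? We use the following version of the Robertson–Seymour structure theorem [Dvořák and Thomas, 2014, Theorem 12].

For every graph $H$ there is a constant $c$ such that every graph with no $H$ minor is a clique-sum of *pieces* $U$ of the following kind.

- $U$ has a set $A$ of at most $c$ *apices*. The graph $U-A$ is the union of a graph $U_0$, embedded in a surface of Euler genus at most $c$, and at most $c$ disjoint *vortices*.
- Each vortex has its own disc in the surface. Both the vortex and its disc meet $U_0$ exactly in vertices $v_1,\dots,v_s$, in this order around the disc. The vortex has a path decomposition with bags $B_i\ni v_i$ of size at most $c$.
- Every triangle of $U_0$ bounds a face that is a disc.
- If $H$ is apex, then $U$ is *tame*: apices have neighbours only in $A$ and in the vortices.

The pieces form a tree decomposition in which adjacent pieces meet in a clique of both. These cliques have bounded size. Absorbing pieces that are contained in a neighbour leaves at most $|V|$ pieces. From now on, constants may depend on $H$.

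Root the tree, and assign each edge of $G$ to one piece containing it. At a piece $U$, the edges of $G$ split into *parts*. Each edge assigned to $U$ is a part. For each neighbouring piece, the edges assigned to that side of the tree form a part. All parts except the one towards the parent are *lower*. Their union $\pi_U$ is a part at the parent of $U$.

Each part $\pi$ has a clique $K_\pi$ of $U$, namely the ends of the edge or the intersection of the two pieces. Let $s(\pi,v)$ be the net flow out of $v$ along $\pi$. If $v\notin K_\pi$, then $\pi$ contains all or none of the edges at $v$, so $s(\pi,v)=0$. The sum of the terms in $\pi$ is therefore
$$t(\pi,S)=\sum_{v\in S\cap K_\pi}s(\pi,v),$$
which depends only on $S\cap K_\pi$.

**Lemma 4.** *Let $U$ be a tame piece. There is a set $\Lambda_U$ of polynomially many forms such that, for every $S$, the forms $t(\pi,S)$ of the lower parts are $\Lambda_U$-summable. The same holds for any piece if we restrict to circulations that vanish on all edges at its apices.*

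**Proof:** In the second case, delete the apices from $U$ and from each $K_\pi$. So assume that $U$ is tame. By re-rooting, it is enough to sum over all parts.

We first add up the parts with the same clique $K$, in a fixed order. This uses polynomially many forms. Adding their values $s(\pi,v)$ gives an array $s(K,v)$, for $v\in K$, which sums to zero for each fixed $K$ and for each fixed $v$. Call such an array *balanced*. It remains to sum the forms $t_K=\sum_{v\in K\cap S}s(K,v)$ on balanced arrays.

*A complex.* Add an isolated apex if $A$ is empty. Remove the interiors of the vortex discs. Extend $U_0$ to a simplicial triangulation $T$ of the remaining surface, of linear size, in which the triangles of $U_0$ that avoid the vortices remain faces. A new boundary vertex gets a bag consisting of itself and the preceding old bag.

The *simplices* are the nonempty subsets of:

1. the triangular faces of $T$;
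2. $A$ and the sets $A\cup B_i\cup B_{i+1}$, with indices taken cyclically;
3. the cliques of $U$.

Every two-element simplex, or *edge*, is of type 1 or 2. We work with balanced arrays on all simplices. Our arrays extend to these by zeros.

A vertex is *near* if it is an apex, lies in a vortex, or is adjacent in $T$ to a boundary vertex. A simplex is near if all its vertices are, and *far* otherwise. By tameness, a far clique of $U$ avoids the apices and vortices, so its triangles are faces. If it had four vertices, these faces would form the whole surface. Then $U$ would have bounded size and the lemma would be trivial. So we may assume that every far simplex belongs to $T$.

*Describing a partial sum.* For a simplex $K$ and an edge $xy\subsetneq K$, the *local* array has $s(K,x)=s(xy,y)=1$ and $s(K,y)=s(xy,x)=-1$. Subtracting local arrays turns any balanced array into a circulation on the edges. The boundary of any three-element simplex is also a sum of local arrays.

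Using such boundaries, we can reroute all edges of type 2 through one apex $a$. An edge from $a$ to a vertex outside $T$ then carries nothing. We can further move the flow on the edges $av_i$ to a single such edge per vortex. The surface has first homology of bounded dimension. Hence the local arrays and $O(1)$ fixed cycles span all balanced arrays.

Fix $S$. A simplex is *cut* if it meets both $S$ and its complement. All others have $t_K=0$. For a set $P$ of cut simplices, let $\lambda_P=\sum_{K\in P}t_K$. On each fixed cycle, $\lambda_P$ takes a polynomially bounded integer value. On the local array of $(K,xy)$ it takes the value
$$([K\in P]-[xy\in P])\,([x\in S]-[y\in S]).\tag{6}$$
It is thus enough to find a summation tree in which, at each node, all values (6) are determined by $O(\log|V|)$ bits, without knowing $S$.

*The summation tree.* Let $Q_0$ be the graph of near vertices and near edges. Form $Q$ by adding a vertex for each far cut edge and each far cut triangle. Join each such triangle to its far cut edges, and to both ends of its near cut edge if it has one.

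We claim that $Q$ has bounded treewidth. A cut triangle has two cut edges, a far edge lies in two triangles, and a far triangle has at most one near edge. So the new vertices form disjoint paths and cycles. The cycles are components of $Q$, and the paths attach to $Q_0$ only at their ends. Ignore the cycles and replace each path by one edge between its ends.

These edges and their attachments can be drawn through the far triangles, without crossing each other or the near edges of $T$. Together with the near part of $T$, they give an embedded graph whose vertices are all within distance 2 of the boundary. Add a vertex in each vortex disc, adjacent to its boundary. Every component now has bounded genus and diameter, and so bounded treewidth [Eppstein, 2000]. As in Grohe [2003], add $B_i\cup B_{i+1}$ to every bag containing $v_i$, and add $A$ to every bag. This covers the edges of type 2. It remains a tree decomposition because each vortex vertex is added for a connected stretch of the boundary. Restoring the paths and cycles keeps the width bounded, which proves the claim.

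The *footprint* of a cut simplex is its vertex set if it is near, and its own vertex of $Q$ if it is far. Footprints are cliques of $Q$. So $Q$ has a rooted binary tree decomposition of bounded width in which each cut simplex has its own leaf, containing its footprint. This is our summation tree.

*Counting.* Take a node with bag $X$, and let $P$ consist of the simplices in its subtree. Each component of $Q-X$ lies either below this node or outside its subtree. If a footprint has a vertex outside $X$, the side of that vertex decides whether the simplex is in $P$.

Suppose (6) is nonzero. The footprints of $K$ and $xy$ together form a clique, and exactly one of the two simplices is in $P$. So one of the footprints lies in $X$. It follows that $xy$ has both ends in $X$, is itself a member of $X$, or is a side of a triangle in $X$. There are $O(1)$ such edges. All values (6) are therefore determined by:

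- the set $X$;
- for each such edge, which of its ends are in $S$, and whether it and its at most two far triangles are in $P$;
- which near simplices contained in $X$ are in $P$;
- which components of $Q_0-X$ lie below the node.

The graph $Q_0$ does not depend on $S$, and $Q_0-X$ has only $O(1)$ components. Indeed, $X$ cuts the boundary cycles into $O(1)$ stretches. Every other near vertex outside $A$ is adjacent to a boundary vertex $v_i$, and lies in $B_i$ or on the path formed by the neighbours of $v_i$ in $T$. If $v_i\notin X$, it is attached to one of the stretches. For each $v_i\in X$, the bag and the path contribute $O(1)$ components.

The description thus has $O(\log|V|)$ bits. Over all $S$, only polynomially many forms $\lambda_P$ arise. □

**Theorem 3.** *Let $H$ be a fixed apex graph. Every network with no $H$ minor has a complete set of polynomially many forms. So (4) and (5) enforce BC on its flow constraint, with size polynomial in the size of the network and the largest absolute value of a bound.*

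**Proof:** All pieces are tame. Let $\Lambda$ be the union of the sets $\Lambda_U$, and fix $S$. We show from the leaves upwards that the terms of the edges in $\pi_U$ are summable. Take the tree given by Lemma 4, and replace the leaf of each child's part by that child's tree. At the root, $\pi_U=E$. □

With (3), this enforces DC on an exact GCC whose value graph excludes a fixed apex minor.

What about a general GCC? Suppose its value graph excludes a planar minor $P$. Let $H$ be $P$ with a new vertex adjacent to all others. Deleting any vertex of $H$ leaves a graph containing $P$. So the value graph with its added sink has no $H$ minor, and Theorem 3 applies again.

## 5 Permutation constraint

For Permutation, we can allow apices with neighbours anywhere in the surface. A solution uses just one edge at each apex, so we can try all choices. We do this separately in each piece, so the numbers of cases do not multiply across the tree.

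**Theorem 4.** *Let $H$ be any fixed graph. For Permutation constraints whose value graph has no $H$ minor, the checker has monotone circuits of polynomial size. Hence there are polynomial size decompositions that enforce DC.*

**Proof:** We may assume that the value graph has a perfect matching $f^0$. The current domains give each $F_e$ the range $[0,0]$ or $[0,1]$. Let $\mathrm{cap}(\pi,S)$ be the sum of the largest values of the terms in $\pi$, where $x_e=F_e-f_e^0$. At the root, regard $E$ as a part with an empty clique.

For this part and for every lower part $\pi$, we compute numbers $\beta(\pi,S)$. They depend only on $S\cap K_\pi$, so there are $O(1)$ of them per part. They will satisfy
$$t(\pi,S)(f-f^0)\le\beta(\pi,S)\quad\text{for every remaining solution }f,\tag{7}$$
$$\beta(\pi,S)\le\mathrm{cap}(\pi,S).\tag{8}$$
For a single edge, take $\beta=\mathrm{cap}$. This is monotone in the input.

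Now consider a piece $U$ whose lower parts have been treated. Classify the perfect matchings of the initial value graph by the edges they use at the apices of $U$. There are at most $|E|^c$ classes. Fix a representative $f^\eta$ of each class $\eta$, and define the constants
$$a_\eta(\pi,S)=t(\pi,S)(f^\eta-f^0).$$
For $f$ in class $\eta$, the circulation $f-f^\eta$ vanishes at the apices. Take $\Lambda_U$ from the second case of Lemma 4.

For each $\eta$ we compute a number $y_\eta(\lambda)$ for every $\lambda\in\Lambda_U$. Start with $|E|$, or with 0 if $\lambda=0$. Whenever $\lambda=t(\pi,S)$ for a lower part $\pi$, take the minimum with $\beta(\pi,S)-a_\eta(\pi,S)$. Then apply
$$y_\eta(\lambda)\leftarrow\min\big(y_\eta(\lambda),\;y_\eta(\mu)+y_\eta(\nu)\big)$$
to all $\lambda=\mu+\nu$, for as many rounds as there are lower parts. Finally, put
$$\beta(\pi_U,S)=\max_\eta\big(y_\eta(t(\pi_U,S))+a_\eta(\pi_U,S)\big).$$

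If a remaining solution $f$ is in class $\eta$, then $y_\eta(\lambda)\ge\lambda(f-f^\eta)$ throughout. This proves (7). For every $\eta$, the summation tree for $S$ gives
$$y_\eta(t(\pi_U,S))\le\sum_{\pi\text{ lower}}\big(\mathrm{cap}(\pi,S)-a_\eta(\pi,S)\big)=\mathrm{cap}(\pi_U,S)-a_\eta(\pi_U,S).$$
This proves (8). All true values and bounds in these two arguments lie in $[-|E|,|E|]$. We may therefore truncate every computed number to that interval.

At the root, $t(E,S)=0$ and there is just one number $\beta$. If a solution remains, then $\beta\ge0$ by (7). If none does, then $\beta<0$ by (8) and Hoffman's theorem. We have used polynomially many minima, maxima and additions. In unary, each has a monotone circuit of polynomial size. □

## 6 Other global constraints

The Same constraint is also a flow on its value graph [Beldiceanu et al., 2004]. Each variable in the first list supplies one unit, each variable in the second consumes one, and values conserve flow. We can now put the results together.

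**Theorem 5.** *Let $\mathcal G$ be a minor-closed class of graphs. Constraints with value graphs in $\mathcal G$ have polynomial size decompositions that enforce DC:*

1. *for All-Different and for GCC, iff $\mathcal G$ excludes some planar graph;*
2. *for exact GCC and for Same, iff $\mathcal G$ excludes some apex graph;*
3. *for Permutation, iff $\mathcal G$ excludes some graph.*

*When the condition fails, infinitely many instances need size $2^{n^\varepsilon}$, for an absolute constant $\varepsilon>0$.*

**Proof:** The upper bounds are Theorem 3, the remarks following it, and Theorem 4. Theorem 1 gives the lower bound in case 1. Take one of its instances, with $n$ variables and $d$ values. Note that $n\le d\le3n$.

For case 2, add a value $o$ and, for each old value $v$, a variable with domain $\{v,o\}$. Require each old value exactly once, and $o$ exactly $n$ times. Deleting $o$ leaves a planar graph, so the value graph is apex. For Same, express these counts by a second list of variables with singleton domains. This only adds leaves to the graph.

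For case 3, add instead $d-n$ variables that can take every value.

In each case, a solution of the original constraint extends to the new one, and a solution of the new one restricts to the original. Fixing the new inputs to 1 turns a circuit for the new checker into one for the old. □

The threshold in case 2 also holds for BC on general network flow constraints with polynomially bounded capacities. Theorem 3 gives the upper bound, and exact GCC gives the lower bound.

## 7 Other Related Work

Régin [1994; 1996] gave the DC propagators for All-Different and GCC. The lower bound of Bessiere et al. [2009b] rests on Razborov's bound for perfect matching [1985], which Cavalar et al. [2025] raised to $2^{n^{1/3-o(1)}}$. These results concern the complete bipartite graph. Our exponent is much smaller. What Theorem 1 adds is planarity, and by Example 1 such a bound is false for planar bipartite perfect matching.

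The proof of Theorem 1 follows the plan of Garg et al. [2020], who discard small sets of inputs and then turn a monotone circuit into a strategy with little memory. Conditioning on a maximal over-represented set of blocks comes from Göös et al. [2016]. Legal positions form a strategy in the width game of Atserias and Dalmau [2008]. In the plane, the wires of different blocks must share cells, and Lemma 1 is what handles this overlap.

Face potentials are classical [Thurston, 1990; Miller and Naor, 1995], and Example 1 restates them as a decomposition. Chambers et al. [2012] use homology to compute flows on surfaces. Chambers and Eppstein [2010] and Eppstein and Vazirani [2018] combine flows and matchings across clique-sums when the excluded minor can be drawn with one crossing, so no vortices arise. Theorems 3 and 4 allow vortices and use only monotone operations. By contrast, counting perfect matchings is #P-hard on some proper minor-closed classes [Curticapean and Xia, 2022].

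## 8 Conclusions

We have classified the minor-closed classes of value graphs on which polynomial size decompositions can enforce domain consistency on All-Different, GCC, Same and Permutation. The three thresholds have a common explanation. The obstacle is a vertex that can exchange a large amount of flow with a large planar region. All-Different and GCC always have such a vertex, the sink. Exact GCC and Same can have one among their values. Permutation has none, and becomes hard only when every minor is allowed.

Two questions remain. The first is whether the planar decomposition, which is small and explicit, is useful in a solver. We have not tested it. The second is whether clause learning on some polynomial size decomposition can refute every Hall violation in polynomially many steps, where propagation alone cannot.
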